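# Gaussian Attention through a Second Moment: A Short Proof of the Temperature Scaling Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax attention spreads its mass more thinly as the context length $L$ grows, and the usual remedy is to scale the logits by an inverse temperature $T(L)$. For a query and keys that are independent, centred, isotropic Gaussian vectors, Hilton-Jones, Norman and Zhu (2026) proved that keeping the expected log maximum probability above a constant requires $T(L)=\Omega(\sqrt{\log L})$. In this work, we prove their result in a few lines by bounding the mean square of the attention probabilities. The argument needs no estimate of the largest logit, tail bound, special function or optimisation, and its constant is explicit and independent of the head dimension $d$. The same calculation leads to their limits for the normalised Aitchison distance. Finally, as a supplement, we show that in this model, with $d$ fixed, the exact order of scaling required is $(\log L)^{1/2+1/d}$.

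## 1. Introduction

An attention head divides one unit of probability among $L$ tokens. If the logits stay bounded, every probability vanishes as $L$ grows (Veličković et al., 2025). Long-context models therefore often multiply the logits by a growing inverse temperature $T(L)$, and the growth rate needed depends on how the logits are modelled (Giorlandino & Goldt, 2026; Chen et al., 2026).

Hilton-Jones et al. (2026) study independent Gaussian queries and keys using Aitchison geometry. Their main result on scaling, Proposition 4.1 of that paper, states that $\mathbb E[\log p_{\max}]$ can stay above a constant only if $T(L)=\Omega(\sqrt{\log L})$. Its proof locates the largest centred logit by analysing the length and the direction of the logit vector separately. This raises two questions: *1) Does the largest logit need to be estimated at all? 2) Can the maximum probability be controlled directly by the Aitchison distance?*

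We find that the estimate can be dropped. The **sum of squared probabilities** dominates $p_{\max}^2$, and its mean is bounded by a calculation with one Gaussian variable. The outcome is

$$
\mathbb E[\log p_{\max}]\;\le\;\mathbb E[\bar d_A(\mathbf p,\mathbf u)^2]-\tfrac12\log L ,
$$

where $\bar d_A(\mathbf p,\mathbf u)$ is the normalised Aitchison distance to the uniform distribution. The first term on the right is at most a constant times $T(L)^2$, so the lower bound follows.

Our contributions, all for the Gaussian model of Section 3, are as follows:

- We give a short, self-contained proof of the $\Omega(\sqrt{\log L})$ bound, with an explicit constant that is uniform in the head dimension (Proposition 4.1).
- We recover the limits for token distinguishability without the density or moment generating function of the Aitchison distance (Proposition 3.1).
- For fixed head dimension $d$, we show that scaling of order $(\log L)^{1/2+1/d}$ is necessary and sufficient for the expected log criterion (Proposition 4.2). The first two results do not depend on this one.

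### Related Work

**Critical Scaling** Giorlandino & Goldt (2026) identify the scale $\sqrt{\log L}$ through the Random Energy Model (Derrida, 1981), while Chen et al. (2026) obtain $\log L$ for simplex-like token configurations. Hayase & Karakida (2026) explain such scales by counting the logits near the maximum. Yang (2026) computes the limit of $\mathbb E\sum_i p_i^2$ for Gaussian self-attention at the scale $\sqrt{\log L}$, including its dependence on the query norm. The closest work is Hilton-Jones et al. (2026), which contains the only published proof of the bound that we know of. We keep two of its steps: conditioning on the query, and bounding the geometric mean of the probabilities by $1/L$.

**Exponential Moments** Our remaining ingredients are classical. Replacing a maximum by a sum of exponentials and applying Jensen's inequality is the device behind the Gaussian maximal inequality (Boucheron et al., 2013, Section 2.5). The sum $\sum_i p_i^2$ is the participation ratio of statistical physics; Chu & Raginsky (2025) discuss it alongside finite-size bounds for Gaussian softmax averages. The simplification here comes from applying the device to the probabilities themselves, where a fixed exponent is enough.

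## 2. Log-Ratio Coordinates for Attention

Let $\mathbf p$ be a probability vector with $L$ positive entries and geometric mean $g(\mathbf p)=(\prod_i p_i)^{1/L}$. Its centred log-ratio coordinates (Aitchison, 1982) are

$$
y_i=\log\frac{p_i}{g(\mathbf p)} .
$$

The **normalised Aitchison distance** from $\mathbf p$ to the uniform vector $\mathbf u$ is given by $\bar d_A(\mathbf p,\mathbf u)^2=\frac1L\sum_i y_i^2$.

The arithmetic mean of the $p_i$ is $1/L$, so the AM–GM inequality gives $g(\mathbf p)\le 1/L$. Hence,

$$
p_i\le \frac{e^{y_i}}{L}. \tag{1}
$$

## 3. Analysis of Token Distinguishability

**Attention Model** We use the model of Hilton-Jones et al. (2026). Let $L\ge2$, $d\ge1$ and $\phi>0$, and let the query $\mathbf q$ and keys $\mathbf k_1,\dots,\mathbf k_L$ be independent $\mathcal N(\mathbf 0,\phi^2I_d)$ row vectors. For a deterministic inverse temperature $T=T(L)\ge0$, set

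$$
a_i=\frac{\mathbf q\mathbf k_i^\top}{\sqrt d},\qquad p_i=\frac{e^{Ta_i}}{\sum_{j=1}^L e^{Ta_j}},\qquad p_{\max}=\max_i p_i .
$$

Under a causal mask, this is the row with $L$ visible tokens.

**Distribution of One Coordinate** Taking logarithms gives $y_i=T(a_i-\bar a)$, where $\bar a$ is the average logit. Given $\mathbf q$, the logits are independent $\mathcal N(0,v^2)$ variables with $v=\phi\|\mathbf q\|/\sqrt d$, and centring multiplies their variance by $1-1/L$. Since $\mathbb E\|\mathbf q\|^2=d\phi^2$, we have

$$
y_i\mid\mathbf q\sim\mathcal N(0,\sigma^2),\qquad \sigma^2=\big(1-\tfrac1L\big)T^2v^2,\qquad \mathbb E[\sigma^2]\le T^2\phi^4 . \tag{2}
$$

Equations 1 and 2 are all that the main proof in Section 4 requires. We first use this description of the logits to recover Corollary 3.3 of Hilton-Jones et al. (2026).

**Proposition 3.1.** *(**Non-Vanishing Distinguishability**) In the model above,*

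$$
\mathbb E[\bar d_A(\mathbf p,\mathbf u)^2]=\mathbb E[\sigma^2]=\big(1-\tfrac1L\big)T^2\phi^4 .
$$

*For $T=1$, fixed $d$ and $\phi$, and $c=\phi^4/d$,*

$$
\lim_{L\to\infty}\mathbb E[\bar d_A(\mathbf p,\mathbf u)^2]=cd,\qquad 
\lim_{L\to\infty}\mathbb E[\bar d_A(\mathbf p,\mathbf u)]=\frac{\sqrt{2c}\;\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)} .
$$

*Proof.* Averaging $\mathbb E[y_i^2]=\mathbb E[\sigma^2]$ over $i$ gives the identity, and with it the first limit.

For the second, write $a_i=vZ_i$, where the $Z_i$ are independent standard normal variables, independent of $\mathbf q$. Then $\bar d_A(\mathbf p,\mathbf u)=vS_L$, with $S_L^2=\frac1L\sum_i Z_i^2-\bar Z^2$. The law of large numbers gives $S_L\to1$ almost surely, so $\liminf\mathbb E[S_L]\ge1$ by Fatou's lemma. Also $\mathbb E[S_L]\le\mathbb E[S_L^2]^{1/2}\le1$. The limit is therefore $\mathbb E[v]$. This is the stated value, because $v/\sqrt c$ has the $\chi_d$ distribution, whose mean is $\sqrt2\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$. ∎

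## 4. Second-Moment View of Temperature Scaling

We now prove the main result, which is Proposition 4.1 of Hilton-Jones et al. (2026) with an explicit constant.

**Proposition 4.1.** *(**Necessary Temperature Scaling**) In the model of Section 3, for every $L\ge2$ and $d\ge1$,*

$$
\mathbb E[\log p_{\max}]\le T(L)^2\phi^4-\tfrac12\log L . \tag{3}
$$

*Consequently, if $\mathbb E[\log p_{\max}]\ge\log C$ for all $L>1$, where $C>0$ is a constant, then $T(L)=\Omega(\sqrt{\log L})$. Explicitly, $T(L)\ge\sqrt{\log L}/(2\phi^2)$ whenever $L\ge C^{-4}$.*

*Proof.* A variable $y\sim\mathcal N(0,\sigma^2)$ satisfies $\mathbb E[e^{2y}]=e^{2\sigma^2}$. Hence, by Equations 1 and 2,

$$
\mathbb E[p_{\max}^2\mid\mathbf q]\;\le\;\sum_{i=1}^L\mathbb E[p_i^2\mid\mathbf q]\;\le\;L\cdot\frac{e^{2\sigma^2}}{L^2}\;=\;\frac{e^{2\sigma^2}}{L}.
$$

Jensen's inequality for the logarithm gives

$$
\mathbb E[\log p_{\max}\mid\mathbf q]\le\sigma^2-\tfrac12\log L, \tag{4}
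$$

and averaging over $\mathbf q$ proves Equation 3. Under the hypothesis, $T(L)^2\phi^4\ge\frac12\log L+\log C$, which is at least $\frac14\log L$ when $L\ge C^{-4}$. ∎

The square is what makes the argument work: summing over tokens costs one factor of $L$, while the square of Equation 1 gains two. Since $\mathbb E[\sigma^2]=\mathbb E[\bar d_A(\mathbf p,\mathbf u)^2]$, averaging Equation 4 also proves the inequality displayed in the introduction.

**Comparison with Earlier Arguments** Hilton-Jones et al. (2026) derive a Bessel-function density for the centred logits and split this vector into an independent radius and direction. They obtain the mean radius from a hypergeometric moment generating function. They then bound the largest coordinate of the direction by combining and integrating Gaussian and chi-squared tail estimates. None of these steps is needed above.

The shortest alternative we know is to combine Equation 1 with the Gaussian maximal inequality, which gives $\mathbb E[\log p_{\max}]\le T\phi^2\sqrt{2\log L}-\log L$. Written out in full, that argument contains each of our steps with a free exponent in place of 2. It must then optimise the exponent for each query and bound $\mathbb E\|\mathbf q\|$. Fixing the exponent removes both tasks, as Equation 4 is linear in $\|\mathbf q\|^2$. The leading constant is unaffected: both inequalities give $T(L)\phi^2\ge(1-o(1))\sqrt{\frac12\log L}$.

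**Effect of the Head Dimension** Equation 4 holds for each query separately. It shows that a sufficiently short query contributes a negative term of order $\log L$, so such queries must be rare at the chosen temperature. Accounting for them gives the exact order in fixed dimension, which we have not seen stated elsewhere.

**Proposition 4.2.** *(**Exact Order in Fixed Dimension**) In the model of Section 3, fix $d\ge1$, $\phi>0$ and $C\in(0,1)$.*

1. *If $\mathbb E[\log p_{\max}]\ge\log C$ for all $L>1$, then $T(L)=\Omega\big((\log L)^{1/2+1/d}\big)$.*
2. *There is a constant $K$ such that $T(L)=K(\log L)^{1/2+1/d}$ gives $\mathbb E[\log p_{\max}]\ge\log C$ for all $L>1$.*

*Both constants may depend on $d$, $\phi$ and $C$.*

The proof is given in Appendix A.

## 5. Discussion and Conclusion

In this work, we have reduced the $\Omega(\sqrt{\log L})$ scaling bound to the AM–GM inequality, one Gaussian exponential moment and Jensen's inequality. The proof also connects the two quantities studied by Hilton-Jones et al. (2026): in their model, maintaining the expected log maximum probability requires a mean squared normalised Aitchison distance of at least $\frac12\log L-O(1)$.

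The additional factor $(\log L)^{1/d}$ in Proposition 4.2 arises because the logarithm heavily penalises rare, short queries, and it is close to one at practical head dimensions and context lengths. All of our results concern a single attention row with independent Gaussian inputs. We make no claim about trained models.

## A. Derivations for Fixed Dimension

This appendix proves only the supplementary Proposition 4.2, with necessity in Section A.1 and sufficiency in Section A.2.

The event $\{v\le r\}$ says that $\mathbf q$ lies in a centred ball of radius $r\sqrt d/\phi$. The density of $\mathbf q$ is bounded above, and is bounded away from zero on each ball. Hence, there are constants $b,B>0$, depending only on $d$ and $\phi$, such that

$$
b\min(1,r)^d\le\mathbb P(v\le r)\le Br^d\qquad\text{for all } r\ge0. \tag{5}
$$

### A.1. Necessity

Set $r=\sqrt{\log L}/(2T)$, with $r=\infty$ if $T=0$. When $v\le r$, we have $\sigma^2\le\frac14\log L$, so Equation 4 gives $\mathbb E[-\log p_{\max}\mid\mathbf q]\ge\frac14\log L$. Since $-\log p_{\max}\ge0$ always,

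$$
\log(1/C)\ge\mathbb E[-\log p_{\max}]\ge\tfrac b4\min(1,r)^d\log L .
$$

For large $L$, this forces $r<1$ and $r^d\le4\log(1/C)/(b\log L)$. Substituting the definition of $r$ gives

$$
T(L)\ge\frac12\left(\frac{b}{4\log(1/C)}\right)^{1/d}(\log L)^{1/2+1/d}.\qquad∎
$$

### A.2. Sufficiency

**Fixed Query** Condition on $\mathbf q$, so that the scaled logits are $sZ_i$ with $s=Tv$ and independent standard normal $Z_i$. Let $M=\max_i Z_i$ and

$$
W=\frac1{p_{\max}}-1=\sum_{i:\,Z_i<M}e^{-s(M-Z_i)} .
$$

We claim that

$$
(s-\mathbb E[M])\,\mathbb E[W]\le\mathbb E[M]. \tag{6}
$$

The proof uses Gaussian integration by parts, a standard tool for the Random Energy Model (see Chu & Raginsky, 2025, Lemma 2). We also use the fact that $\operatorname{Cov}(X,w(X))\le0$ for integrable $X$ and bounded non-increasing $w$. This follows from $(X-X')(w(X)-w(X'))\le0$, with $X'$ an independent copy of $X$.

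Write $f$ and $\Phi$ for the standard normal density and distribution function. Given $M=m$, each of the other $L-1$ gaps $G=m-Z_i$ has density $f(m-t)/\Phi(m)$ on $t>0$. Therefore,

$$
h(m):=\mathbb E[W\mid M=m]=\frac{L-1}{\Phi(m)}\int_0^\infty e^{-st}f(m-t)\,dt .
$$

The gap density is proportional to $e^{mt-t^2/2}$, so differentiation gives $h'(m)=(L-1)\operatorname{Cov}(G,e^{-sG})\le0$. Thus $h$ is bounded and non-increasing, and $\mathbb E[Mh(M)]\le\mathbb E[M]\,\mathbb E[W]$.

Next, integration by parts gives

$$
s\int_0^\infty e^{-st}f(m-t)\,dt=f(m)+\int_0^\infty(m-t)e^{-st}f(m-t)\,dt .
$$

Bounding the factor $m-t$ by $m$ yields $(s-m)h(m)\le(L-1)f(m)/\Phi(m)$. We average this against the density $Lf\Phi^{L-1}$ of $M$ and integrate by parts again, obtaining

$$
s\,\mathbb E[W]-\mathbb E[Mh(M)]\le L\int_{\mathbb R} f\,(\Phi^{L-1})'\,dm=L\int_{\mathbb R} mf\,\Phi^{L-1}\,dm=\mathbb E[M].
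$$

Together with the bound on $\mathbb E[Mh(M)]$, this proves Equation 6.

**Averaging over the Query** The Gaussian maximal inequality states that the expected maximum of $L$ standard normal variables is at most $\sqrt{2\log L}$ (Boucheron et al., 2013, Section 2.5). Let $\epsilon=\frac12\log(1/C)$ and $A=\sqrt2\,(1+1/\epsilon)$. If $Tv\ge A\sqrt{\log L}$, then Equation 6 and $-\log p_{\max}=\log(1+W)\le W$ give $\mathbb E[-\log p_{\max}\mid\mathbf q]\le\epsilon$. For all other queries, we use $-\log p_{\max}\le\log L$.

With $T=K(\log L)^{1/2+1/d}$, Equation 5 now gives

$$
\mathbb E[-\log p_{\max}]\le\epsilon+B\left(\frac{A\sqrt{\log L}}{T}\right)^{d}\log L=\epsilon+B\left(\frac AK\right)^d .
$$

Choosing $K=A(B/\epsilon)^{1/d}$ makes the right-hand side equal to $\log(1/C)$ for every $L\ge2$. ∎
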